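# A short proof of the Kůrková–Sanguineti estimates for the extended Ritz method

Claude

*Autonomous unpublished manuscript*

**Abstract.** The error estimates of Kůrková and Sanguineti for the extended Ritz method are given a short, self-contained proof. They concern the minimization of a functional over a closed convex subset of a Hilbert space with zero in its interior, when the search is restricted to linear combinations of $n$ elements of a bounded set. The functional is assumed to have an argminimum at which it is finite and continuous, with infinite values on the admissible set counted in its modulus of continuity. The Maurey–Jones–Barron theorem is not assumed. Instead, an approximant is obtained from one evaluation of a function that is affine in each variable, and it is made admissible by division by a constant. The original bounds are recovered for every $n$, and a limit passage that tacitly required right-continuity of the modulus is avoided. The companion estimates in $L_p$-spaces, $1<p<\infty$, are also derived.

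## 1 Introduction

Optimization problems whose unknowns are functions of many variables usually have to be solved over families with few parameters. In the extended Ritz method of Zoppoli, Sanguineti, and Parisini [13], these families consist of linear combinations of $n$ freely chosen elements of a set $G$, such as the functions computed by the hidden units of a neural network.

Kůrková and Sanguineti [9, Theorem 4.2] estimated the resulting error for a bounded subset $G$ of a Hilbert space, a closed convex admissible set with zero in its interior, and a functional continuous at an argminimum. (Statement numbers for [9] refer to its preprint version.) Their proof has three stages. The Maurey–Jones–Barron (MJB) theorem [10], [6], [1] supplies an approximant up to a tolerance. A lemma comparing two values of the Minkowski functional moves the approximant into the admissible set. Finally, the tolerance is sent to zero.

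The MJB theorem is usually proved by random sampling or by a greedy iteration; see [7] for a survey, and [5], [3] for more recent greedy arguments. The shortest complete proofs of the Kůrková–Sanguineti theorem known to us insert one of these arguments into the three stages above.

In this paper, we start from the identity

$$
\Big\|\sum_i y_i\Big\|^2-\sum_i\|y_i\|^2=\sum_{i\ne j}\langle y_i,y_j\rangle .
$$

Its right-hand side is affine in each $y_i$, and a continuous affine function has the same infimum over a set as over its closed convex hull. This gives an approximant strictly within the required distance, with no sampling, error recursion, or tolerance. Admissibility then takes two lines. We prove all four assertions of [9, Theorem 4.2] with the same constants. One convention has to be made explicit: the modulus of continuity must count admissible points where the functional is infinite. The proof in [9] also needs this, and the theorem is false otherwise.

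Section 2 fixes notation and proves two standard facts. Section 3 contains the approximation lemma, and Section 4 derives the rates of approximate optimization. Section 5 compares the argument with earlier ones and credits the ideas it borrows.

## 2 Preliminaries

Throughout, $(X,\|\cdot\|)$ is a real normed linear space. For $M\subseteq X$ and $\Phi:X\to(-\infty,+\infty]$, the set of minimizers of $\Phi$ over $M$ is written $\operatorname{argmin}(M,\Phi)$, and

$$
\operatorname{argmin}_\varepsilon(M,\Phi)=\{g\in M:\Phi(g)<\inf\nolimits_M\Phi+\varepsilon\}.
$$

A sequence $\{g_n\}\subseteq M$ is *$\Phi$-minimizing over $M$* if $\Phi(g_n)\to\inf_M\Phi$.

Let $g^o\in\operatorname{argmin}(M,\Phi)$ with $\Phi(g^o)<\infty$. The *modulus of continuity* and the *modulus of Tychonov well-posedness* at $g^o$ are, respectively,

$$
\begin{aligned}
\alpha(t)&=\sup\{\Phi(g)-\Phi(g^o):g\in M,\ \|g-g^o\|\le t\},\\
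\xi(t)&=\inf\{\Phi(g)-\Phi(g^o):g\in M,\ \|g-g^o\|=t\}.
\end{aligned}
$$

The function $\alpha:[0,\infty]\to[0,\infty]$ is nondecreasing. Continuity of $\Phi$ at $g^o$ is used only in the form $\lim_{t\to0}\alpha(t)=0$. The modulus of continuity taken over all of $X$ is at least $\alpha$, so the bounds below hold for it too.

For $M$ convex, $\Phi$ is *uniformly convex on $M$ with modulus $\delta$* if $\delta\ge0$, $\delta(0)=0$, $\delta\not\equiv0$, and for all $g,h\in M$ and $\theta\in(0,1)$,

$$
\Phi(\theta g+(1-\theta)h)\le\theta\Phi(g)+(1-\theta)\Phi(h)-\theta(1-\theta)\,\delta(\|g-h\|).
$$

The *Minkowski functional* of $M$ is $p_M(f)=\inf\{t>0:f\in tM\}$. The next two facts are standard, and we prove them for completeness.

**Proposition 2.1** *Let $M\subseteq X$ be convex.*

*(i) If $M$ is closed and $0\in\operatorname{int}M$, then $p_M$ is Lipschitz on $X$, and $f/t\in M$ whenever $t>0$ and $p_M(f)\le t$.*

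*(ii) If $\Phi$ is uniformly convex on $M$ with modulus $\delta$ and finite at $g^o\in\operatorname{argmin}(M,\Phi)$, then $\delta(\|g-g^o\|)\le\Phi(g)-\Phi(g^o)$ for all $g\in M$.*

**Proof.** (i) Let $M$ contain the closed ball of radius $r>0$ about zero. If $f\in tM$ and $u\in X$, then $f+u\in(t+\|u\|/r)M$ by convexity. Thus $p_M(f+u)\le p_M(f)+\|u\|/r$. Since $p_M(0)=0$, the functional $p_M$ is finite and Lipschitz. The sets $tM$ increase with $t$, so $p_M(f)\le t$ gives $f/t'\in M$ for all $t'>t$. Closedness then gives $f/t\in M$.

(ii) Put $h=g^o$ in the definition of uniform convexity. The left-hand side is at least $\Phi(g^o)$, so $(1-\theta)\delta(\|g-g^o\|)\le\Phi(g)-\Phi(g^o)$. Let $\theta\to0$. □

## 3 Variable-basis approximation by a separately affine function

Let $G\subseteq X$ be nonempty and bounded, and put

$$
s_G=\sup_{a\in G}\|a\|,\qquad \operatorname{span}_nG=\Big\{\sum_{i=1}^n w_ia_i:w_i\in\mathbb R,\ a_i\in G\Big\}.
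$$

The extended Ritz method minimizes $\Phi$ over $M\cap\operatorname{span}_nG$. Its error is expressed through Kůrková's *$G$-variation* $\|\cdot\|_G$ [8], the Minkowski functional of $K=\operatorname{cl\,conv}(G\cup-G)$.

If $\|g\|_G<\infty$, then $g=t_jk_j$ with $k_j\in K$ and $t_j\to\|g\|_G$. Since $K$ is bounded, $\|g\|_G\,k_j\to g$. Hence

$$
g\in\operatorname{cl\,conv}S,\qquad\text{where } S=\{\pm\|g\|_G\,a:a\in G\}. \tag{3.1}
$$

All elements of $S$, and therefore $g$, have norm at most $s_G\|g\|_G$.

The following lemma is a form of the MJB bound with strict inequality.

**Lemma 3.1** *Let $G$ be a nonempty bounded subset of a Hilbert space $X$, let $g\in X$ with $\|g\|_G<\infty$, and put $b=s_G\|g\|_G$. For every positive integer $n$ and every $\rho>0$ with $\rho^2\ge(b^2-\|g\|^2)/n$, there exists $f\in\operatorname{span}_nG$ such that $\|f-g\|<\rho$.*

**Proof.** Let $\lambda=\|g\|^2/(\|g\|^2+\rho^2)$, and define on $X^n$

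$$
Q(y_1,\dots,y_n)=\Big\|g-\frac\lambda n\sum_{i=1}^n y_i\Big\|^2+\frac{\lambda^2}{n^2}\sum_{i=1}^n\big(b^2-\|y_i\|^2\big).
$$

The terms $\|y_i\|^2$ cancel, so $Q$ is continuous and affine in each variable. Moreover,

$$
Q(g,\dots,g)\le(1-\lambda)^2\|g\|^2+\lambda^2\rho^2=\lambda\rho^2<\rho^2 .
$$

A continuous affine function that is below $\rho^2$ somewhere on $\operatorname{cl\,conv}S$ is below $\rho^2$ somewhere on $S$. So by (3.1) we can replace the arguments $g$, one at a time, by elements $y_i\in S$ while keeping $Q<\rho^2$. The second sum in $Q$ is then nonnegative, and $f=\frac\lambda n\sum_i y_i$ satisfies $\|f-g\|^2<\rho^2$. □

## 4 Rates of approximate optimization

We can now prove [9, Theorem 4.2].

**Theorem 4.1 (Kůrková and Sanguineti)** *Let $X$ be a Hilbert space, $G\subseteq X$ nonempty and bounded, and $M\subseteq X$ closed and convex with $0\in\operatorname{int}M$. Let $\Phi:X\to(-\infty,+\infty]$ be finite and continuous at $g^o\in\operatorname{argmin}(M,\Phi)$, with moduli $\alpha$ and $\xi$ as in Section 2. Let $\varepsilon_n>0$ and $g_n\in\operatorname{argmin}_{\varepsilon_n}(M\cap\operatorname{span}_nG,\Phi)$. Put*

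$$
\rho_n=\sqrt{\frac{(s_G\|g^o\|_G)^2-\|g^o\|^2}{n}},
$$

*with $\rho_n=\infty$ if $\|g^o\|_G=\infty$. Then $p_M$ is Lipschitz on $X$ and, with $c$ its Lipschitz constant, for every positive integer $n$:*

*(i)* $\displaystyle\inf_{g\in M\cap\operatorname{span}_nG}\Phi(g)-\Phi(g^o)\le\alpha\big((1+c\|g^o\|)\rho_n\big)$;

*(ii) $\Phi(g_n)-\Phi(g^o)\le\alpha\big((1+c\|g^o\|)\rho_n\big)+\varepsilon_n$, and $\{g_n\}$ is $\Phi$-minimizing over $M$ if $\|g^o\|_G<\infty$ and $\varepsilon_n\to0$;*

*(iii)* $\xi(\|g_n-g^o\|)\le\alpha\big((1+c\|g^o\|)\rho_n\big)+\varepsilon_n$;

*(iv) if $\Phi$ is uniformly convex on $M$ with modulus $\delta$, then* $\delta(\|g_n-g^o\|)\le\alpha\big((1+c\|g^o\|)\rho_n\big)+\varepsilon_n$.

**Proof.** The Lipschitz property is Proposition 2.1 (i).

(i) If $\rho_n=\infty$, the bound holds because $0\in M\cap\operatorname{span}_nG$. Otherwise, for any positive $\rho\ge\rho_n$, Lemma 3.1 gives $f\in\operatorname{span}_nG$ with $\|f-g^o\|<\rho$. Then $p_M(f)\le p_M(g^o)+c\rho\le1+c\rho$, so by Proposition 2.1 (i),

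$$
h=\frac f{1+c\rho}\in M\cap\operatorname{span}_nG,\qquad
\|h-g^o\|=\frac{\|f-g^o-c\rho\,g^o\|}{1+c\rho}\le(1+c\|g^o\|)\rho .
$$

Hence $\Phi(h)-\Phi(g^o)\le\alpha\big((1+c\|g^o\|)\rho\big)$. If $\rho_n>0$, take $\rho=\rho_n$. If $\rho_n=0$, let $\rho\to0$ and use continuity at $g^o$.

(ii) The inequality follows from (i) and the choice of $g_n$. Under the additional assumptions, its right-hand side tends to zero.

(iii), (iv) Both left-hand sides are at most $\Phi(g_n)-\Phi(g^o)$, by the definition of $\xi$ and by Proposition 2.1 (ii), respectively. Apply (ii). □

The inner product was used only in Lemma 3.1. In $L_p$-spaces that lemma can be replaced by the known greedy argument (cf. [4], [5]), which gives [9, Theorem 4.3]. We include the details, without claiming that this approximation step is new.

**Theorem 4.2 (Kůrková and Sanguineti)** *Let $\Omega\subset\mathbb R^d$ be compact, $1<p<\infty$, $q=p/(p-1)$, $\bar p=\min(p,q)$, and $\bar q=\max(p,q)$. With its other assumptions unchanged, Theorem 4.1 holds for $X=L_p(\Omega)$ and*

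$$
\rho_n=\frac{2^{1/\bar p+1}\,s_G\|g^o\|_G}{n^{1/\bar q}} .
$$

**Proof.** We may assume $\|g^o\|_G<\infty$. Let $b=s_G\|g^o\|_G$, and let $S$ be given by (3.1) for $g=g^o$. By the preceding proof, it suffices to find, for each positive $\rho\ge\rho_n$, some $f\in\operatorname{span}_nG$ with $\|f-g^o\|<\rho$. If $b=0$, then $g^o=0$ and $f=0$ will do. So let $b>0$.

Clarkson's inequalities [2] state that, for $u,v\in L_p(\Omega)$,

$$
\|u+v\|^{\bar q}+\|u-v\|^{\bar q}\le2\big(\|u\|^{\bar p}+\|v\|^{\bar p}\big)^{\bar q/\bar p}.
$$

As $\bar p\le\bar q$, the power mean inequality gives

$$
\|u+v\|^{\bar p}+\|u-v\|^{\bar p}\le2\|u\|^{\bar p}+2\|v\|^{\bar p}. \tag{4.1}
$$

For $v\in S-g^o$ we have $\|v\|\le2b$. Also $\sup_{v\in S-g^o}\|u-v\|\ge\|u\|$, because $0\in\operatorname{cl\,conv}(S-g^o)$. So (4.1) yields, for every $u$,

$$
\inf_{v\in S-g^o}\|u+v\|^{\bar p}\le\|u\|^{\bar p}+2(2b)^{\bar p}.
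$$

Starting from any $v_1\in S-g^o$, we obtain by induction $v_1,\dots,v_n\in S-g^o$ with $\|\sum_i v_i\|^{\bar p}<2n(2b)^{\bar p}$. Then $f=\frac1n\sum_i(g^o+v_i)$ lies in $\operatorname{span}_nG$, and $\|f-g^o\|<\rho_n$. □

## 5 Discussion

The proof of Theorem 4.1 shortens or removes each of the three stages of the earlier argument.

*Approximation.* The sampling proof of the MJB theorem approximates the target by a finite convex combination, draws independent random elements, computes a variance, and selects a realization. The greedy proofs choose a nearly optimal element at each step and estimate how the errors accumulate. Lemma 3.1 treats the closed convex hull directly, and its one estimate is the evaluation of $Q(g,\dots,g)$.

*Admissibility.* Lemma 4.1 of [9] distinguishes whether $f$ belongs to $M$, rescales by $p_M(g^o)/p_M(f)$, and estimates the effect of that ratio. Here the divisor $1+c\rho$ does not depend on $f$, so neither the cases nor the ratio estimate is needed.

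*The limit.* Removing a tolerance inside $\alpha$, as in [9], gives the right limit $\alpha(t+)$, which can exceed $\alpha(t)$. For example, let $M=X$, and let $\Phi$ be $0$ on the closed ball of radius $t>0$ about $g^o$ and $1$ elsewhere. Then $\alpha(t)=0$ and $\alpha(t+)=1$. Lemma 3.1 allows $\rho=\rho_n$ whenever $\rho_n>0$. A limit is therefore taken only at zero, where continuity is assumed.

The ingredients have clear antecedents. The cancellation in $Q$ is an algebraic form of Maurey's second-moment computation [10], [1]. Replacing arguments one at a time is the idea behind the method of conditional expectations [11]. The choice of $\lambda$ is the same kind of quadratic minimization as in Jones's iteration [6]. Contraction toward an interior point underlies Robinson's error bound [12] as well as [9, Lemma 4.1]. The contribution here is to combine these ideas in the single function $Q$ and a fixed rescaling, an arrangement we have not seen elsewhere.

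Finally, we justify the convention on $\alpha$. In [9], continuity and its modulus are defined using only points where $\Phi$ is finite. If $\Phi$ is finite on $M$, as in both applications in [9], that modulus is at least $\alpha$, and Theorems 4.1 and 4.2 hold for it as stated. If admissible points with infinite values are ignored, however, assertion (i) can fail. Take $X=M=\mathbb R^2$, $G$ the standard basis, and $g^o=(4,1)$. Let $\Phi(g^o)=0$, $\Phi(0)=1$, and $\Phi=+\infty$ elsewhere. Then $c=0$ and $\rho_1=\sqrt8<\|g^o\|$. The restricted modulus vanishes at $\rho_1$, whereas the infimum of $\Phi$ over $\operatorname{span}_1G$ is $1$.
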